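# Near-Optimality of Linear Differential Inclusions for Thin Reachable Tubes Under a Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-guided reachability surrounds a known trajectory with norm balls and certifies them with a linear differential inclusion (LDI). This note bounds what any other norms or certificates can gain over a long horizon $T$. The results assume three bounded derivatives, tubes of sufficiently small radius, and a curvature condition on the known trajectory called *bending*. For autonomous systems, bending is generic on compact invariant sets without equilibria. First, every invariant tube of norm balls is matched, after a fixed initial time, by a tube certified with the interval mixed Jacobian LDI, once the initial set is shrunk by a factor $O(\log T)$. Second, around a Lyapunov regular trajectory with exponents $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1>0$, the largest initial volume of any invariant convex tube is $\exp(-T\sum_j\max\{\lambda_j,\lambda_1/2\}+o(T))$, and LDI-certified ellipsoids attain it. When almost all initial states are regular with these exponents, the same sum is the growth rate of the number of simulations needed to cover any fixed proper fraction of an initial set. Finally, around an exponentially stable limit cycle, the largest initial volume of a tube of norm balls has order $T^{-(n+1)/2}$.

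## I. Introduction

Many reachability methods simulate one trajectory and propagate a convex set around it. Examples include logarithmic norm bounds [2], interval bounds on the Jacobian [3] or the mixed Jacobian [1], norm balls with continuously varying shape [4], [5], and sum-of-squares funnels [6], [7]. When the set grows too large before the final time, one can look for a better norm or a sharper certificate. Failing that, one subdivides the initial set and runs more simulations.

Harapanahalli and Coogan [1] sharpened the certificate by building an LDI that exploits the known trajectory. In [5] they optimized the norms by numerical optimal control. This leaves open how much there is still to gain. An LDI allows an adversary to choose the nonlinear terms at every instant. In the true system these terms may cancel over time, so the loss could plausibly grow with the horizon.

In this note, we show that thin tubes of norm balls can make almost no use of such cancellation. We assume three bounded derivatives and a curvature condition called bending (Definition 2). All tubes have radius below a threshold that does not depend on the horizon $T$.

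- **A converse theorem** (Theorem 1). Take any invariant tube of norm balls, however it was obtained. After its initial set is shrunk by $O(\log T)$, one scalar integral equation produces an LDI-certified tube that lies inside it after a fixed initial time.
- **The exact exponent** (Theorem 2 and Corollary 1). For Lyapunov regular trajectories with $\lambda_1>0$, the best initial volume among all invariant convex tubes decays at the rate
$$
E=\sum_{j=1}^n\max\{\lambda_j,\lambda_1/2\}. \tag{1}
$$
LDI-certified ellipsoids achieve this rate. If almost all initial states are regular with the same exponents, covering a fixed proper fraction of them takes $e^{ET+o(T)}$ simulations.
- **Limit cycles** (Theorem 3). Around an exponentially stable limit cycle, the best initial norm ball has width of order $1/T$ in phase and $1/\sqrt T$ in the remaining directions.

The loss caused by repeatedly enclosing a set is the classical wrapping effect [8]. Houska, Villanueva, and Chachuat [9] give conditions under which particular enclosures remain stable near asymptotically stable solutions. Known fundamental limits concern other resources, such as bit rates for estimation [10] and sample sizes for sampling-based reachability [11]. To our knowledge, matching bounds over all convex tubes of a given nonlinear system are new. The scale $\lambda_1/2$ also appears in Yomdin's upper bounds on volume growth for $C^2$ maps [12]. Here it is unavoidable even for analytic systems.

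Section II defines tubes and recalls how an LDI certifies them. Section III introduces bending and verifies it for several classes of systems. Section IV proves the converse theorem, and Section V derives the laws for unstable trajectories and limit cycles.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and $B$ for its closed unit ball. The support function of a compact set $K$ is $h_K(p)=\max_{z\in K}p^Tz$. Positive constants $c,C$ may change from line to line. They never depend on the horizon or on the tube.

Throughout, $\dot x=f_t(x)$ is a system on $\mathbb R^n$. We assume that $f$ and its first three derivatives in $x$ are continuous, and that
$$
\|D^kf_t(x)\|\le L,\qquad k=1,2,3.
$$
Only values near the known trajectories matter. A cutoff therefore covers bounded trajectories of any smooth autonomous or time-periodic system.

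The known trajectory is $x':[0,\infty)\to\mathbb R^n$, and the error is $z=x-x'$. The map $\psi_{t,s}$ sends the error at time $s$ to the error at time $t$. We set $A(t)=Df_t(x'(t))$ and let $\Phi(t,s)$ be its transition matrix.

### B. Tubes and Their Certification by LDIs

**Definition 1 (Tubes).** A *convex tube* on $[0,T]$ is a family of compact convex sets $K_t\ni0$ such that
$$
\psi_{t,s}(K_s)\subseteq K_t\qquad\text{for all }0\le s\le t\le T.
$$
Its *radius* is $\sup_t\max_{z\in K_t}|z|$. It is a *norm tube* if every $K_t$ is the unit ball of some norm.

Invariance is part of the definition, but no continuity in $t$, parametrization, or certificate is required.

Given $K_t$, let $X_1\times\dots\times X_n$ be the smallest box containing $x'(t)+K_t$. The *interval mixed Jacobian* $[\mathcal M_t]$ is the smallest interval matrix such that
$$
\frac{\partial (f_t)_i}{\partial x_j}\big(X_1,\dots,X_j,x'_{j+1}(t),\dots,x'_n(t)\big)\subseteq[\mathcal M_t]_{ij}.
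$$
By [1, Theorem 1 and Corollary 1], while $x$ remains in this box the error satisfies
$$
\dot z\in[\mathcal M_t]z. \tag{2}
$$

A continuous family of norm balls is *certified* if it is forward invariant for (2). For ellipsoids $K_t=Q(t)^{1/2}B$, it suffices that $\dot Q\succeq MQ+QM^T$ for every $M\in[\mathcal M_t]$.

A certified family is a norm tube. Indeed, (2) is homogeneous, so the norm with unit ball $K_t$ cannot increase along a true error trajectory while that trajectory lies in $K_t$. Interior points therefore stay in the interior, and boundary points follow by continuity.

If $K_t\subseteq rB$, the box lies within distance $\sqrt n\,r$ of $x'(t)$. Bounding each entry gives
$$
\|M-A(t)\|\le\ell r\quad\text{for all }M\in[\mathcal M_t],\qquad \ell:=n^{3/2}L. \tag{3}
$$
The next Proposition is the classical variation of constants estimate, written as a statement about tubes.

**Proposition 1.** Let $K_0$ be a norm ball, let $\eta>0$, and set $a(t)=\max_{z\in K_0}|\Phi(t,0)z|$. Suppose
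$$
r(t)=\eta a(t)+\ell\int_0^t\|\Phi(t,s)\|\,r(s)^2\,ds \tag{4}
$$
has a continuous solution on $[0,T]$. Then
$$
Z_t=\eta\Phi(t,0)K_0+\Big\{\int_0^t\Phi(t,s)d(s)\,ds:\ |d(s)|\le\ell r(s)^2\Big\} \tag{5}
$$
is a certified norm tube, and $Z_t\subseteq r(t)B$.

*Proof.* The sets $Z_t$ are norm balls that vary continuously, and (4) gives $Z_t\subseteq r(t)B$. Let $z$ solve (2) with $z(s)\in Z_s$. By (3), $\dot z=Az+d$ with $|d|\le\ell r|z|$. Variation of constants and (4) give
$$
|z(t)|-r(t)\le\ell\int_s^t\|\Phi(t,u)\|\,r(u)\big(|z(u)|-r(u)\big)\,du.
$$
Grönwall's inequality yields $|z|\le r$. Hence $|d|\le\ell r^2$ and $z(t)\in Z_t$. ∎

## III. Bending Trajectories

### A. The Curvature Condition

Define the quadratic map
$$
\kappa_{t,s}(z)=\int_s^t\Phi(s,u)\,D^2f_u(x'(u))\big[\Phi(u,s)z,\Phi(u,s)z\big]\,du.
$$
For $|z|\le1$, Taylor's theorem and variation of constants give
$$
\psi_{t,s}(z)=\Phi(t,s)\big(z+\tfrac12\kappa_{t,s}(z)\big)+O(|z|^3). \tag{6}
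$$
The implied constant depends only on $L$ and an upper bound for $t-s$. Splitting the integral at $t\in[s,u]$ gives
$$
\Phi(s,t)\,\kappa_{u,t}(\Phi(t,s)z)=\kappa_{u,s}(z)-\kappa_{t,s}(z). \tag{7}
$$

**Definition 2 (Bending).** For $\tau,\beta>0$, the trajectory $x'$ is *$(\tau,\beta)$-bending* if
$$
\max_{s\le t\le s+\tau}|p^T\kappa_{t,s}(z)|\ge\beta|p||z|^2\qquad\text{for all }s\ge0\text{ and }p,z\in\mathbb R^n.
$$

In words, the directions in which the flow bends any short segment span $\mathbb R^n$ within time $\tau$.

Let $v$ and $p$ solve $\dot v=Av$ and $\dot p=-A^Tp$. The derivative of $p(s)^T\kappa_{t,s}(v(s))$ with respect to $t$ is
$$
g(t)=p(t)^TD^2f_t(x'(t))[v(t),v(t)]. \tag{8}
$$
Suppose $f$ is autonomous or periodic, and consider a compact forward invariant set, with the phase included as a state in the periodic case. Assume that $g\not\equiv0$ for every trajectory in this set and all nonzero $v,p$. By continuity and compactness, all these trajectories are then bending with common constants $\tau,\beta$.

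**Proposition 2 (Genericity).** Let $f$ be smooth and autonomous. For Lebesgue almost every polynomial vector field $q$ of degree at most $3n$, every compact forward invariant set of $F=f+q$ without equilibria consists of bending trajectories.

*Proof.* Let $g_m(x,v,p,q)$ be the $m$-th derivative of (8) at $t=0$ for the field $F$, where $v,p$ are unit vectors. It equals
$$
p^TD^{m+2}F(x)[v,v,F(x),\dots,F(x)]
$$
plus terms involving only lower derivatives of $F$. If $F(x)\ne0$, the displayed term is a nonzero linear functional of $D^{m+2}F(x)$.

The derivatives of $q$ at $x$ up to order $3n$ can be varied independently. Thus $(g_0,\dots,g_{3n-2})$ is a submersion on $\{F(x)\neq0\}$. Its zero set has codimension $3n-1$, while $(x,v,p)$ has only $3n-2$ dimensions. The projection of the zero set to the space of $q$ therefore has measure zero. ∎

### B. Analytical Examples

**Example 1 (One scalar nonlinearity).** Consider
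$$
\dot x=A_0x+b_0\chi(c_0^Tx)+w(t),
$$
where $(A_0,b_0,c_0^T)$ is controllable and observable, $\chi$ and $w$ are analytic, and $w$ is periodic. Here
$$
g=\chi''(c_0^Tx')\,(p^Tb_0)\,(c_0^Tv)^2.
$$
If $g\equiv0$, analyticity forces one factor to vanish identically. If $c_0^Tv\equiv0$, then $\dot v=A_0v$, and observability gives $v=0$. In the same way, $p^Tb_0\equiv0$ gives $p=0$.

Bending therefore holds, in any dimension, on every compact forward invariant set containing no trajectory with $\chi''(c_0^Tx')\equiv0$. In particular, it holds for every bounded trajectory of the sinusoidally forced Duffing oscillator.

**Example 2 (Van der Pol oscillator).** Let $\dot x_1=x_2$ and $\dot x_2=-x_1+\mu(1-x_1^2)x_2$, with $\mu>0$. Along the limit cycle,
$$
g=-2\mu\,p_2\,\tfrac{d}{dt}\big(x'_1v_1^2\big).
$$
If $p_2\equiv0$, the adjoint equation gives $p=0$. If $x_1'v_1^2$ is constant, it is zero because $x_1'$ changes sign, so $v_1\equiv0$ and $v_2=\dot v_1\equiv0$. By analyticity, the limit cycle is bending.

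## IV. A Converse Theorem for Norm Tubes

The following Theorem shows that the tube of Proposition 1 competes with every thin norm tube of the true system.

**Theorem 1.** Let $x'$ be $(\tau,\beta)$-bending. There are $c,\rho_0>0$, depending only on $n,L,\tau,\beta$, with the following property. Let $(K_t)$ be any norm tube on $[0,T]$, $T\ge\tau$, of radius at most $\rho_0$, and let
$$
0<\eta\le \frac{c}{\log(2+T)}.
$$
Then (4) has a solution on $[0,T]$, and the certified tube (5) satisfies
$$
Z_0=\eta K_0,\qquad Z_t\subseteq K_t\quad\text{for all }t\in[\tau,T].
$$

We first show that a norm tube must absorb a disturbance proportional to $|z|^2$ at each of its points $z$. We then show that it must absorb the disturbance in (5), whose size is set by the radius of the whole set.

### A. Norm Tubes Absorb Quadratic Disturbances

Set $\Theta=e^{2L\tau}$, so that $\|\Phi(t,s)\|\le\Theta$ whenever $|t-s|\le2\tau$.

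**Lemma 1.** Let $x'$ be $(\tau,\beta)$-bending, and set $b=\beta/(4\Theta)$. Every norm tube whose radius is sufficiently small, in terms of $L,\tau,\beta$, satisfies
$$
\Phi(u,s)z+b|z|^2B\subseteq K_u\qquad\text{for }z\in K_s\text{ and }u-s\in[\tau,2\tau].
$$

*Proof.* Since the sets are symmetric, the tube is also invariant under the mirrored flow $z\mapsto-\psi_{t,s}(-z)$. Mirroring reverses the quadratic term in (6).

Fix $t\in[s,s+\tau]$. Use either flow on $[s,t]$ and either flow on $[t,u]$. By (6) and (7), $K_u$ contains the four points
$$
\Phi(u,s)\Big(z\pm\tfrac12\kappa_{t,s}(z)\pm\tfrac12\big(\kappa_{u,s}(z)-\kappa_{t,s}(z)\big)\Big)+O(|z|^3).
$$
By convexity, we may average over the second sign. Given $p$, apply Definition 2 to $\Phi(u,s)^Tp$ to choose $t$ and the first sign. This gives
$$
h_{K_u}(p)\ge p^T\Phi(u,s)z+\Big(\frac{\beta}{2\Theta}-C|z|\Big)|p||z|^2.
$$
For small radius the bracket is at least $b$. Since $p$ is arbitrary, the inclusion follows. ∎

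### B. Accumulating the Disturbances

In this subsection, $A_0,\dots,A_{N-1}$ are invertible $n\times n$ matrices, $\Phi_{kj}=A_{k-1}\cdots A_j$, and $\Phi_{jj}=I$. Summation indices range over $\{0,\dots,N-1\}$.

The next Lemma provides one random input whose response is comparable to the worst case at every time. Its main step, inequality (9), is a time-varying analogue of the Boyd–Doyle comparison of peak and RMS gains [13].

**Lemma 2.** Given $\sigma_k>0$, set $S_j=\sum_{k\ge j}\|\Phi_{kj}\|\sigma_k$. There are centered, jointly Gaussian vectors $g_k\in\mathbb R^n$ such that, for all $j$ and $k$,
$$
\mathbb E|g_k|^2\le\sigma_k^2,\qquad
\mathbb E\Big|\sum_{k\ge j}\Phi_{kj}^Tg_k\Big|^2\ge\frac{S_j^2}{4n^2}.
$$

*Proof.* Both expectations are linear in the covariance of $(g_k)$. The lists of upper and lower bounds that can be met simultaneously form a convex cone. This cone is closed, because the upper bounds control the trace of the covariance.

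If the Lemma fails, separation gives weights $\alpha_j,\omega_k\ge0$ such that
$$
\sum_j\alpha_j\Big|\sum_{k\ge j}\Phi_{kj}^Tg_k\Big|^2\le\sum_k\omega_k|g_k|^2\quad\text{for all vectors }g_k,
$$
and
$$
4n^2\sum_k\omega_k\sigma_k^2<\sum_j\alpha_jS_j^2.
$$
After a small increase, we may assume $\omega_k>0$. Define a block matrix by $U_{jk}=(\alpha_j/\omega_k)^{1/2}\Phi_{kj}^T$ for $j\le k$, with zero blocks otherwise. The first inequality says $\|U\|\le1$.

*Claim:* for all nonnegative vectors $x,y$,
$$
\sum_{j\le k}\|U_{jk}\|\,x_jy_k\le2n|x||y|. \tag{9}
$$

Assume $|x|=|y|=1$, and omit indices with zero entries. Partition $[0,1]$ into consecutive intervals $I_j$ of lengths $x_j^2$, and also into consecutive intervals $J_k$ of lengths $y_k^2$. For $w\in[0,2]$, let $\nu_{jk}(w)$ be the length of $I_j\cap(w-J_k)$. Then
$$
\sum_k\nu_{jk}\le x_j^2,\qquad\sum_j\nu_{jk}\le y_k^2,\qquad\int_0^2\nu_{jk}(w)\,dw=x_j^2y_k^2.
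$$

Fix $w$. Among the pairs with $\nu_{jk}(w)>0$, the index $k$ cannot increase as $j$ increases. Those pairs that also have $j\le k$ therefore lie in one corner $\{j\le m\le k\}$, where $m$ is the largest first index among them.

On this corner $\Phi_{kj}=\Phi_{km}\Phi_{mj}$. The corresponding submatrix of $U$ has rank at most $n$ and norm at most one. Its singular value decomposition gives $U_{jk}=F_jH_k$ with $\sum_j\|F_j\|^2\le n$ and $\sum_k\|H_k\|^2\le n$. By Cauchy–Schwarz,
$$
\sum_{j\le k}\|U_{jk}\|\frac{\nu_{jk}}{x_jy_k}
\le\Big(\sum_{j\le m\le k}\|F_j\|^2\frac{\nu_{jk}}{x_j^2}\Big)^{1/2}
\Big(\sum_{j\le m\le k}\|H_k\|^2\frac{\nu_{jk}}{y_k^2}\Big)^{1/2}\le n.
$$
Integrating over $w$ proves (9).

Now take $x_j=\alpha_j^{1/2}S_j$ and $y_k=\omega_k^{1/2}\sigma_k$. The left side of (9) equals $|x|^2$, so $|x|^2\le4n^2|y|^2$. This contradicts the strict inequality above. ∎

**Lemma 3.** There is $c_n>0$, depending only on $n$, with the following property. Let $K_0,\dots,K_N$ be norm balls, $N\ge1$, such that for some $b>0$,
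$$
A_jz+b|z|^2B\subseteq K_{j+1}\qquad\text{for all }z\in K_j. \tag{10}
$$
Let $\eta,\ell'>0$ satisfy $\eta\le c_n$ and $\eta\ell'\log(2N)\le c_nb$. Set $a_k=\max_{z\in K_0}|\Phi_{k0}z|$, and define
$$
R_k=\eta a_k+\ell'\sum_{j<k}\|\Phi_{k,j+1}\|R_j^2. \tag{11}
$$
Then
$$
\eta\Phi_{N0}K_0+\ell'\sum_{j<N}R_j^2\,\Phi_{N,j+1}B\subseteq K_N. \tag{12}
$$

*Proof.* Constants in this proof depend only on $n$. Fix $p\neq0$ and set $p_j=\Phi_{Nj}^Tp$. The support function of the left side of (12) at $p$ is
$$
H=\eta h_{K_0}(p_0)+\ell'\sum_j|p_{j+1}|R_j^2.
$$
We must show that $h_{K_N}(p)\ge H$.

*Step 1: the adjoint of (11).* Working backward in $j$, define the positive numbers
$$
w_j=|p_{j+1}|+\sum_{k>j}\|\Phi_{k,j+1}\|\sigma_k,\qquad\sigma_j=2\ell'w_jR_j.
$$
Set $Y=\ell'\sum_jw_jR_j^2$ and $\Gamma=h_{K_0}(p_0)+\sum_k\sigma_ka_k$. Multiplying (11) by $\sigma_k$ and summing gives
$$
2Y=\eta\sum_k\sigma_ka_k+Y-\ell'\sum_j|p_{j+1}|R_j^2.
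$$
Consequently,
$$
\eta\Gamma=Y+H,\qquad\sum_j\sigma_j^2/w_j=4\ell'Y. \tag{13}
$$

*Step 2: a dual bound.* For any scalar $\xi$ and vectors $u_j$, set $\pi_N=\xi p$ and $\pi_j=A_j^T\pi_{j+1}+u_j$. Suppose $\pi_1,\dots,\pi_N$ are nonzero. For $z\in K_j$, (10) gives
$$
h_{K_{j+1}}(\pi_{j+1})\ge\pi_j^Tz-u_j^Tz+b|\pi_{j+1}||z|^2
\ge\pi_j^Tz-\frac{|u_j|^2}{4b|\pi_{j+1}|}.
$$
Maximizing over $z$ and summing over $j$, we obtain
$$
|\xi|\,h_{K_N}(p)\ge h_{K_0}(\pi_0)-\sum_j\frac{|u_j|^2}{4b|\pi_{j+1}|}. \tag{14}
$$

*Step 3: a random choice.* Choose $n$ points of $K_0$ whose determinant is maximal. By Cramer's rule, every point of $K_0$ is a combination of them with coefficients in $[-1,1]$. One of them, $z_*$, therefore satisfies
$$
|p_0^Tz_*|+\sum_k\sigma_k|\Phi_{k0}z_*|\ge\Gamma/n.
$$
Take $(g_k)$ from Lemma 2. Let $\xi,\xi'$ be standard normal variables, independent of each other and of $(g_k)$, and set
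$$
u_k=g_k+\xi'\sigma_k\frac{\Phi_{k0}z_*}{|\Phi_{k0}z_*|}.
$$
Then $\pi_j=\xi p_j+\sum_{k\ge j}\Phi_{kj}^Tu_k$. By independence,
$$
\mathbb E|u_j|^2\le2\sigma_j^2,\qquad
\mathbb E|\pi_{j+1}|^2\ge\frac{w_j^2}{8n^2},\qquad
\mathbb E(\pi_0^Tz_*)^2\ge\frac{\Gamma^2}{2n^2}.
$$

Normalize the coordinate of $\pi_{j+1}$ with the largest variance. This gives a standard normal $\zeta_j$ with $|\pi_{j+1}|\ge cw_j|\zeta_j|$. Gaussian regression gives $\mathbb E[\,|u_j|^2\mid\zeta_j]\le2\sigma_j^2(1+\zeta_j^2)$, and hence
$$
\mathbb E\,\frac{|u_j|^2}{\max\{|\zeta_j|,1/(10N)\}}\le C\sigma_j^2\log(2N).
$$

A standard normal variable lies in $[-x,x]$ with probability at most $x$. Using this, a union bound, and Markov's inequality, each of the following events has probability at least $0.9$:

- $|\xi|\le2$;
- $|\pi_0^Tz_*|\ge\Gamma/(15n)$;
- $|\zeta_j|\ge1/(10N)$ for every $j$;
- $\displaystyle\sum_j\frac{|u_j|^2}{w_j\max\{|\zeta_j|,1/(10N)\}}\le C\log(2N)\sum_j\frac{\sigma_j^2}{w_j}$.

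Fix an outcome in all four events. Since $K_0$ is symmetric, (13) and (14) give
$$
2h_{K_N}(p)\ge\frac{Y+H}{15n\eta}-\frac{C\ell'\log(2N)}{b}\,Y.
$$
For sufficiently small $c_n$, the right side is at least $2H$. ∎

### C. Proof of the Converse Theorem

*Proof of Theorem 1.* Fix $T'\in[\tau,T]$, and set $N=\lfloor T'/\tau\rfloor$ and $t_k=kT'/N$. Each step has length in $[\tau,2\tau]$. By Lemma 1, the sets $K_{t_k}$ satisfy (10) with $A_k=\Phi(t_{k+1},t_k)$.

Set $\ell'=8\tau\ell\Theta^3$. For small $c$, Lemma 3 applies to this sequence and to each of its initial segments. Summing the support functions in (12) over the $n$ coordinate directions gives $R_k\le n\rho_0$ for $k\geq1$. The same bound holds for $R_0=\eta a_0$. Decrease $\rho_0$ so that $n\ell'\rho_0\le1/2$.

We claim that $r$ exists on $[0,T']$ and that $r\le2\Theta R_k$ on $[t_k,t_{k+1}]$. Suppose these bounds hold before a time $t\in[t_k,t_{k+1}]$. We have $a(t)\le\Theta a_k$, and
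$$
\|\Phi(t,s)\|\le\Theta^2\|\Phi_{k,j+1}\|\qquad\text{for }s\in[t_j,t_{j+1}],\ j<k.
$$
Then (4) and (11) give
$$
r(t)\le\Theta R_k+\ell'R_k^2\le\tfrac32\Theta R_k.
$$
The claim follows by continuity and continuation of the local solution.

The contribution of $[t_j,t_{j+1}]$ to $Z_{T'}$ in (5) now lies in $\ell'R_j^2\Phi_{N,j+1}B$. Thus (12) gives $Z_{T'}\subseteq K_{T'}$. Since $T'$ was arbitrary, the proof is complete. ∎

**Remark 1 (Orderings and bases).** The proof uses the mixed Jacobian only through (3). That bound holds for every ordering of the variables, and also for the full interval Jacobian. Under the hypotheses of Theorem 1, the choice of ordering or basis discussed in [1] therefore changes the certifiable initial radius by at most a factor $O(\log T)$. The constant depends on the system and may matter in practice.

**Example 3 (Bending cannot be dropped).** For $f(x)=(-x_1x_2,\,x_1^2)$ and $x'=0$, every disc centered at the origin is invariant. Suppose a certified tube has $Z_0\supseteq rB$. Since $0\in[\mathcal M_t]$, we have $Z_t\supseteq rB$ for all $t$, so $[\mathcal M_t]$ contains $\left[\begin{smallmatrix}0&r\\r&0\end{smallmatrix}\right]$. The tube then has radius at least $re^{rT}$. Staying inside a fixed disc requires $r=O(\log T/T)$.

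## V. Application to Simulation-Guided Reachability

### A. Unstable Trajectories

Here we allow all convex tubes, including those that are not symmetric. Mirroring is no longer available, but convexity alone gives a weaker substitute for Lemma 1.

**Lemma 4.** Let $x'$ be $(\tau,\beta)$-bending. For every $\varepsilon>0$ there are $\rho_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon,L,\tau,\beta$, such that every convex tube on $[0,T]$ of radius at most $\rho_\varepsilon$ satisfies
$$
|\Phi(T,s)z|+\|\Phi(T,s)\|\,|z|^2\le C_\varepsilon e^{\varepsilon(T-s)}\qquad\text{for all }s\in[0,T],\ z\in K_s.
$$

*Proof.* Set $\theta=\max\{\tau,\varepsilon^{-1}\log10\}$ and $D_t=K_t-K_t$. Take $\rho_\varepsilon\le1$. The case $T-s<\theta$ is then immediate.

Let $u-s\in[\theta,2\theta]$ and $z\in K_s$. For each $t\in[s,s+\tau]$, convexity and invariance show that $K_u$ contains
$$
\psi_{u,t}\big(\tfrac12\psi_{t,s}(z)\big)=\Phi(u,s)\big(\tfrac12z+\tfrac18\kappa_{u,s}(z)+\tfrac18\kappa_{t,s}(z)\big)+O(|z|^3).
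$$
Subtracting the point with $t=s$ shows that $D_u$ contains $\frac18\Phi(u,s)\kappa_{t,s}(z)+O(|z|^3)$. The set $D_u$ is symmetric and convex. Bending bounds its support function from below, so for small $\rho_\varepsilon$,
$$
c|z|^2B\subseteq D_u. \tag{15}
$$

Next, (6) gives
$$
\Phi(u,s)z=4\big(\psi_{u,s}(z/2)-\tfrac14\psi_{u,s}(z)\big)+O(|z|^3).
$$
The first term lies in $4D_u$. By (15), the remainder lies in $D_u$ when $\rho_\varepsilon$ is small. Taking differences,
$$
\Phi(u,s)D_s\subseteq10D_u. \tag{16}
$$

Divide $[s,T]$ into $m=\lfloor(T-s)/\theta\rfloor$ equal steps, the first ending at $u$. Iterating (16) and using (15), we get
$$
\Phi(T,s)z\in10^mD_T,\qquad c|z|^2\Phi(T,u)B\subseteq10^{m-1}D_T.
$$
The result follows from $D_T\subseteq2B$, $10^m\le e^{\varepsilon(T-s)}$, and $\|\Phi(T,s)\|\le e^{2L\theta}\|\Phi(T,u)\|$. ∎

The trajectory $x'$ is *Lyapunov regular*, with exponents $\lambda_1\ge\dots\ge\lambda_n$, if
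$$
\Phi(t,0)=S(t)e^{\Lambda t}S(0)^{-1},\qquad\Lambda=\operatorname{diag}(\lambda_j), \tag{17}
$$
where $\log\|S(t)^{\pm1}\|=o(t)$. For autonomous or periodic systems, Oseledets' theorem shows that almost every trajectory of a compactly supported ergodic invariant measure is regular, with the same exponents [14].

Set $m_j=\max\{\lambda_j,\lambda_1/2\}$, so that $E=\sum_jm_j$ in (1). Define the ellipsoid
$$
G_T=S(0)\operatorname{diag}(e^{-m_jT})B.
$$
The next Theorem identifies $G_T$ as the best initial set, in shape as well as volume, up to subexponential factors.

**Theorem 2.** Fix $n,L,\tau,\beta$ and $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_1>0$. There is $\rho_1>0$ such that, for all $\rho\in(0,\rho_1]$ and $\varepsilon\in(0,\lambda_1/12)$, the following holds for all sufficiently large $T$, uniformly in $x'$. If $x'$ is $(\tau,\beta)$-bending and satisfies (17) with
$$
\|S(t)^{\pm1}\|\le e^{\varepsilon T}\qquad\text{on }[0,T], \tag{18}
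$$
then:

i) $e^{-4\varepsilon T}G_T$ is the initial set of a certified ellipsoidal tube on $[0,T]$ of radius at most $\rho$;

ii) every convex tube on $[0,T]$ of radius at most $\rho$ has $K_0\subseteq e^{9\varepsilon T}G_T$.

In particular, if $x'$ is bending and Lyapunov regular with $\lambda_1>0$, the supremum of $\operatorname{vol}K_0$ over either class of tubes is $e^{-ET+o(T)}$.

*Proof.* By (17) and (18), for $0\le s\le t\le T$,
$$
e^{\lambda_1(t-s)-2\varepsilon T}\le\|\Phi(t,s)\|\le e^{\lambda_1(t-s)+2\varepsilon T}. \tag{19}
$$

For i), we use an ellipsoidal bounding equation of Schweppe's type [15]:
$$
\dot Q=AQ+QA^T+Q/T+T\ell^2(\operatorname{tr}Q)^2I.
$$
For $M\in[\mathcal M_t]$ and $\Delta=M-A$, the bound (3) gives
$$
\Delta Q+Q\Delta^T\preceq Q/T+T\Delta Q\Delta^T\preceq Q/T+T\ell^2(\operatorname{tr}Q)^2I.
$$
Thus $Q^{1/2}B$ is certified for as long as $Q$ exists.

Start from the ellipsoid $e^{-k\varepsilon T}G_T$, where $k\ge4$, and set $u(t)=e^{\lambda_1(T-t)}\operatorname{tr}Q(t)$. Note that $2\lambda_jt-2m_jT\le-\lambda_1(T-t)$. Variation of constants and (19) then give
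$$
u(t)\le3ne^{-2(k-1)\varepsilon T}+3nT\ell^2e^{4\varepsilon T}\int_0^tu(s)^2\,ds.
$$
Since $T^2e^{4\varepsilon T-2(k-1)\varepsilon T}\to0$, a continuity argument shows that, for large $T$, $Q$ exists on $[0,T]$ and
$$
\operatorname{tr}Q(t)\le6n\,e^{-2(k-1)\varepsilon T}e^{-\lambda_1(T-t)}. \tag{20}
$$
Taking $k=4$ proves i).

For ii), let $\rho_1$ be the radius given by Lemma 4 for the rate $\lambda_1/2$. Set $T_1=(1-6\varepsilon/\lambda_1)T$. For $s\le T_1$ and $z\in K_s$, Lemma 4 and (19) give
$$
|z|^2\le Ce^{-\lambda_1(T-s)/2+2\varepsilon T}\le Ce^{-\varepsilon T}.
$$
For large $T$, the restriction of the tube to $[0,T_1]$ is therefore thin enough to apply Lemma 4 with the rate $\varepsilon$.

Let $z\in K_0$ and $y=S(0)^{-1}z$. The two terms in Lemma 4 give, respectively,
$$
|y_j|\le Ce^{2\varepsilon T-\lambda_jT_1},\qquad|y_j|\le Ce^{5\varepsilon T/2-\lambda_1T_1/2}.
$$
Since $m_j(T-T_1)\le6\varepsilon T$, it follows that $|y_j|\le Ce^{17\varepsilon T/2-m_jT}$. This proves ii).

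Finally, a regular trajectory satisfies (18) for every $\varepsilon>0$ once $T$ is large, and $\operatorname{vol}G_T=|\det S(0)|e^{-ET}\operatorname{vol}B$. ∎

### B. The Number of Simulations

**Corollary 1.** Let $X$ be a compact set of positive volume. Suppose all trajectories from $X$ are $(\tau,\beta)$-bending, and Lebesgue almost all are regular with the same exponents, where $\lambda_1>0$. Fix $\delta\in(0,1)$ and $\rho\in(0,\rho_1/2]$.

Let $\mathcal N(T)$ be the least number of tubes on $[0,T]$, each of radius at most $\rho$ around its own known trajectory, whose initial sets $x'(0)+K_0$ cover at least a fraction $\delta$ of the volume of $X$. Then
$$
\lim_{T\to\infty}\frac{\log\mathcal N(T)}{T}=\sum_{j=1}^n\max\{\lambda_j,\lambda_1/2\}.
$$
The limit is the same whether all convex tubes or only certified ellipsoidal tubes are allowed.

*Proof.* Fix a small $\varepsilon>0$. Let $X_T$ consist of the points of $X$ whose trajectories admit (17) and (18). This set is closed, because $S(0)$ determines $S(t)$ and ranges over a compact set. Regularity gives $\operatorname{vol}(X\setminus X_T)\to0$. For $x\in X_T$, the corresponding ellipsoid $G_T(x)$ has volume within a factor $e^{n\varepsilon T}$ of $e^{-ET}\operatorname{vol}B$.

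For the lower bound, take a convex tube whose initial set meets $X_T$. Recenter it on a trajectory starting in that intersection. The new radius is at most $2\rho$, so Theorem 2 bounds its initial volume by $Ce^{-(E-10n\varepsilon)T}$. These tubes must cover a volume of at least $\delta\operatorname{vol}X-o(1)$. Hence $\mathcal N(T)\ge ce^{(E-10n\varepsilon)T}$.

For the upper bound, give initial states the metric
$$
d_T(x(0),\tilde x(0))=\max_{0\le t\le T}e^{\lambda_1(T-t)/2}|x(t)-\tilde x(t)|.
$$
Choose a maximal $e^{-6\varepsilon T}$-separated subset $\{x_i\}$ of $X_T$. By (20) with $k=9$, the sets $x_i+e^{-9\varepsilon T}G_T(x_i)$ are disjoint for large $T$. They lie in a fixed bounded set, so there are at most $Ce^{(E+10n\varepsilon)T}$ of them.

Every $x\in X_T$ has $d_T(x,x_i)\le e^{-6\varepsilon T}$ for some $i$. Take the trajectory from $x_i$ as the known one, and let $z$ be the error of the trajectory from $x$. Then $|\dot z-Az|\le L|z|^2$, so (19) gives
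$$
|\Phi(T,0)z(0)|\le e^{-6\varepsilon T}+LTe^{-10\varepsilon T},\qquad|z(0)|\le e^{-6\varepsilon T-\lambda_1T/2}.
$$
For large $T$, the $j$-th coordinate of $S(0)^{-1}z(0)$ is therefore at most $2e^{-5\varepsilon T-m_jT}$ in absolute value. Thus $x\in x_i+e^{-4\varepsilon T}G_T(x_i)$, and the certified tubes of Theorem 2 cover $X_T$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 2 (Comparison with entropy).** Pesin's entropy formula [14] involves $\sum_j\max\{\lambda_j,0\}$, to which stable directions contribute nothing. In (1), each stable direction costs $\lambda_1/2$, however strongly it contracts. With one positive exponent, the entropy expression is $\lambda_1$, whereas $E=(n+1)\lambda_1/2$. Round initial balls of radius $e^{-\lambda_1T-o(T)}$ already fit inside the certified ellipsoids, giving the exponent $n\lambda_1<2E$. Under our hypotheses, optimizing over all convex shapes cannot even halve this exponent.

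### C. Limit Cycles

Let $x'$ be a nonconstant periodic trajectory of an autonomous system. Assume it is *exponentially stable*, meaning that the Floquet multiplier $1$ is simple and all others lie in the open unit disc. Let $p(t)$ be the periodic adjoint solution with $p^T\dot x'=1$. Thus $p(0)^Tz$ measures the phase error to first order.

**Theorem 3.** Suppose this limit cycle is bending, and set
$$
W_T=\{z:\ |p(0)^Tz|\le T^{-1},\ |z|\le T^{-1/2}\}.
$$
For every sufficiently small $\rho>0$ there are $c,C>0$ such that, for all large $T$:

i) $cW_T$ is the initial set of a certified norm tube on $[0,T]$ of radius at most $\rho$;

ii) every norm tube on $[0,T]$ of radius at most $\rho$ has $K_0\subseteq CW_T$.

The largest initial volume of such a norm tube therefore has order $T^{-(n+1)/2}$.

*Proof.* By Floquet theory, $\|\Phi(t,s)\|\le C$ for $t\ge s$, and for some $\gamma>0$,
$$
|\Phi(t,0)z|\le C\big(|p(0)^Tz|+e^{-\gamma t}|z|\big).
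$$

For i), take $K_0=W_T$ in (4). Then $a\le CT^{-1/2}$ and $\int_0^Ta^2\le C/T$. The function $y(t)=\int_0^tr^2$ satisfies $r\le\eta a+Cy$, and hence
$$
y(t)\le C\eta^2/T+CTy(t)^2.
$$
For a sufficiently small $\eta$ independent of $T$, continuity gives $y\le2C\eta^2/T$. Thus $r$ exists on $[0,T]$ and is at most $\rho$ for large $T$. Proposition 1 now applies.

For ii), set $H_k=h_{K_{k\tau}}(p(k\tau))>0$. Since $|p(t)|$ is bounded above and away from zero, Lemma 1 gives
$$
H_{k+1}\ge p(k\tau)^Tz+c|z|^2\qquad\text{for all }z\in K_{k\tau}.
$$
Choosing $z$ to attain $H_k$ gives $H_{k+1}\ge H_k+cH_k^2$. Since $H_k\le C\rho$, this implies $1/H_k-1/H_{k+1}\ge c$. Summing over $k\ge1$ gives $H_1\le C/T$.

Applying the displayed inequality with $k=0$ to $\pm z$ yields $|p(0)^Tz|+c|z|^2\le C/T$ for every $z\in K_0$. ∎

By Example 2, Theorem 3 applies to the limit cycle of the van der Pol oscillator, a benchmark system in [4], [5]. Among thin norm tubes around this cycle, the largest round initial set has radius of order $1/T$, for every choice of time-varying norms.

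## VI. Conclusion

Along bending trajectories, the interval mixed Jacobian LDI loses at most a factor $O(\log T)$ in the initial set against every thin invariant tube of norm balls. For regular unstable trajectories, LDI-certified ellipsoids attain the optimal exponent (1) among all thin convex tubes. We do not know whether the logarithm in Theorem 1 can be removed in general, although Theorem 3 determines the best initial set for limit cycles without it.

The lower bounds do not cover large tubes, nonconvex enclosures, enclosures that retain their dependence on the initial state, or subdivision at intermediate times. Under our hypotheses, improving the exponent requires leaving the class of thin convex tubes.

## References

[1] A. Harapanahalli and S. Coogan, "A linear differential inclusion for contraction analysis to known trajectories," arXiv:2411.11587, 2024.

[2] J. Maidens and M. Arcak, "Reachability analysis of nonlinear systems using matrix measures," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

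[3] C. Fan, J. Kapinski, X. Jin, and S. Mitra, "Locally optimal reach set over-approximation for nonlinear systems," in *Proc. EMSOFT*, 2016.

[4] A. Harapanahalli and S. Coogan, "Parametric reachable sets via controlled dynamical embeddings," arXiv:2504.06955, 2025.

[5] A. Harapanahalli and S. Coogan, "Efficient norm-based reachable sets via iterative dynamic programming," arXiv:2509.23367, 2025.

[6] M. M. Tobenkin, I. R. Manchester, and R. Tedrake, "Invariant funnels around trajectories using sum-of-squares programming," in *Proc. IFAC World Congress*, 2011.

[7] M. K. M. Jaffar, "Computing invariant reachable sets through sum-of-squares programming," arXiv:2611.04325, 2026.

[8] R. E. Moore, *Interval Analysis*. Prentice-Hall, 1966.

[9] B. Houska, M. E. Villanueva, and B. Chachuat, "Stable set-valued integration of nonlinear dynamic systems using affine set-parameterizations," *SIAM J. Numer. Anal.*, vol. 53, no. 5, 2015.

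[10] D. Liberzon and S. Mitra, "Entropy and minimal bit rates for state estimation and model detection," *IEEE Trans. Autom. Control*, vol. 63, no. 10, 2018.

[11] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[12] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

[13] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, 1987.

[14] L. Barreira and Ya. Pesin, *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

[15] F. C. Schweppe, *Uncertain Dynamic Systems*. Prentice-Hall, 1973.
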